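# A Short Convergence Proof for Smoothed Low Rank and Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zarmehi, Amini, and Marvasti showed that thresholding a minimizer of their smoothed cost solves the rank plus ℓ₀ problem up to a vanishing residual. Their proof uses a boundedness assumption and a nested family of compact solution sets. We give a direct counting proof that needs neither and makes the range of the smoothing parameter explicit. It rests on the observation that, for the weight in their theorem, the optimal cost can be read off the data matrix. A second short argument, also free of compactness, extends the theorem to every positive weight and to rectangular matrices.**

***Index Terms*—Convergence, low rank recovery, smoothed ℓ₀-norm, sparsity, thresholding.**

## I. Introduction

Separating moving objects from a video background and removing shadows from face images both lead to the model

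$$\mathbf Y=\mathbf L+\mathbf E,\qquad \mathbf Y\in\mathbb R^{m\times n},\tag{1}$$

with $\mathbf L$ of low rank and $\mathbf E$ sparse [1], [2]. Ideally, one selects the solution of (1) with the least cost

$$C(\mathbf L,\mathbf E)=\operatorname{rank}(\mathbf L)+\lambda\|\mathbf E\|_0,\qquad\lambda>0.\tag{2}$$

The method of Zarmehi, Amini, and Marvasti [1] minimizes a smooth approximation of $C$ and thresholds the result. Their main theorem [1, Theorem 1] concerns $m=n$ and $\lambda=1/n^2$. It says that the thresholded pair minimizes $C$ among all pairs satisfying (1) within a tolerance that vanishes with the smoothing. Like [1], we study the minimizers of the smoothed cost, and not whether gradient iterations reach them.

### A. Approach

When $\lambda=1/n^2$, one unit of rank costs as much as a completely dense $\mathbf E$. Hence $(\mathbf 0,\mathbf Y)$ is optimal, and it stays optimal as long as the tolerance is too small to erase an entry of $\mathbf Y$. Comparing the smoothed minimizer with this explicit pair proves the theorem in a few lines.

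This also shows that the weight $1/n^2$ is degenerate: a unique optimum must have zero low rank part. We therefore give a separate argument for arbitrary $\lambda$, which covers the weight $1/\sqrt{\max(m,n)}$ used in the algorithm of [1]. It compares the smoothed minimizer with the best *approximate* decompositions, so it never needs to relate them to the exact ones.

### B. Related Works

Mohimani, Babaie-Zadeh, and Jutten [3] proved convergence of smoothed ℓ₀ minimizers for sparse vectors under the unique representation property. Malek-Mohammadi *et al.* [4] treated the smoothed rank under the spherical section property. The device of counting the coordinates above a threshold and rounding to an integer appears in [3, Lemma 2], [4, Lemma 3], and [1]. We use it as well.

The closest work is [1] itself, which contains the only earlier proof of the theorem known to us. That proof assumes that the approximate solution sets are bounded and that the exact solution is unique. It shows that these sets are eventually nested, proves that they are closed, and applies the intersection theorem for compact sets. This identifies the approximate and exact optimal costs, after which the counting begins. The identification is not automatic for general weights, since low rank plus sparse matrices need not form a closed set [5]. Both of our proofs avoid this compactness argument.

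Relations between other continuous surrogates and ℓ₀ or rank problems are studied in [6]–[8]. No result of these papers is used below.

### C. Outline

Section II sets up the smoothed cost and the thresholding. Section III proves the theorem of [1] and the resulting convergence. Section IV, which is independent of Section III, treats arbitrary parameters. Section V concludes.

## II. Preliminaries

### A. Notations

Let $q=\min(m,n)$. The singular values (SVs) of $\mathbf L$ are $\sigma_1(\mathbf L)\ge\dots\ge\sigma_q(\mathbf L)$. The entries of $\mathbf E$ are $e_{i,j}$, and $\|\mathbf E\|_0$ counts the non-zero ones. The *residual* of a pair $(\mathbf A,\mathbf B)$ is the Frobenius norm $\|\mathbf A+\mathbf B-\mathbf Y\|_F$.

**Definition 1.** For $\epsilon\ge0$, let $v(\epsilon)$ be the least value of $C$ over pairs of residual at most $\epsilon$. Let $\mathbb S_\epsilon$ be the set of such pairs attaining it.

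These sets are non-empty because $C$ takes finitely many values.

### B. The Smoothed Cost

**Definition 2.** Fix a continuous unimodal function $f:\mathbb R\to[0,1]$ that equals $1$ exactly at the origin and tends to $0$ at $\pm\infty$. For $\delta>0$, put $f_\delta(x)=f(x/\delta)$, $g_\delta=1-f_\delta$, and

$$G(\mathbf L,\mathbf E,\delta)=\sum_{i=1}^q g_\delta\big(\sigma_i(\mathbf L)\big)+\lambda\sum_{i,j}g_\delta(e_{i,j}).\tag{3}$$

This includes every family allowed in [1], where $f$ is also analytic. Since $0\le g_\delta\le1$ and $g_\delta(0)=0$, we have $G\le C$.

For $0<t<1$, we write $|f_\delta^{-1}(t)|$ for the largest modulus of a solution of $f_\delta(x)=t$. It is a constant multiple of $\delta$, and

$$|x|>|f_\delta^{-1}(t)|\quad\Longrightarrow\quad g_\delta(x)\ge1-t.\tag{4}$$

### C. Thresholding

Let $\mathcal T_\tau(x)=\operatorname{sgn}(x)\max(|x|-\tau,0)$. As in the proof in [1], *thresholding $(\mathbf L,\mathbf E)$ at levels $(\alpha,\beta)$* means applying $\mathcal T_\alpha$ to the SVs of $\mathbf L$ and $\mathcal T_\beta$ to the entries of $\mathbf E$. The formula printed in [1] is the one for $x\ge0$. We extend it by symmetry, since otherwise every negative entry would be erased.

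The resulting pair satisfies

$$C(\hat{\mathbf L},\hat{\mathbf E})=\#\{i:\sigma_i(\mathbf L)>\alpha\}+\lambda\,\#\{(i,j):|e_{i,j}|>\beta\}.\tag{5}$$

Each SV moves by at most $\alpha$ and each entry by at most $\beta$. Thus, if $\mathbf L+\mathbf E=\mathbf Y$, the triangle inequality gives

$$\|\hat{\mathbf L}+\hat{\mathbf E}-\mathbf Y\|_F\le q\alpha+mn\beta.\tag{6}$$

We use only (5) and (6), so our results also hold for hard thresholding.

## III. Convergence Analysis

In this section $m=n\ge2$ and $\lambda=1/n^2$. Put $k=\|\mathbf Y\|_0\le n^2$. Let $\mu$ be the smallest modulus of a non-zero entry of $\mathbf Y$, with $\mu=\infty$ if $\mathbf Y=\mathbf 0$.

**Theorem 1.** *Let $(\mathbf L_\delta,\mathbf E_\delta)$ minimize $G(\cdot,\cdot,\delta)$ subject to (1). Let $(\hat{\mathbf L}_\delta,\hat{\mathbf E}_\delta)$ be the result of thresholding it at levels*

$$\alpha_\delta=|f_\delta^{-1}(\lambda/n^2)|,\qquad\beta_\delta=|f_\delta^{-1}(1/n^3)|,$$

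*and put $\epsilon_\delta=n\alpha_\delta+n^2\beta_\delta$. Then $\epsilon_\delta\to0$ as $\delta\to0$, and $(\hat{\mathbf L}_\delta,\hat{\mathbf E}_\delta)\in\mathbb S_{\epsilon_\delta}$ whenever $\epsilon_\delta<\mu$.*

*Proof.* The first claim holds because $\epsilon_\delta$ is a constant multiple of $\delta$.

Every pair $(\mathbf A,\mathbf B)$ of residual less than $\mu$ costs at least $k/n^2$. Indeed, if $\mathbf A\ne\mathbf 0$, its cost is at least $1$. If $\mathbf A=\mathbf 0$, then $\mathbf B$ is non-zero wherever $\mathbf Y$ is. Since $(\mathbf 0,\mathbf Y)$ costs exactly $k/n^2$,

$$v(\epsilon)=k/n^2\qquad\text{for }0\le\epsilon<\mu.\tag{7}$$

By (6), the thresholded pair has residual at most $\epsilon_\delta$. It remains to show that it costs at most $k/n^2$. By (4), each SV or entry counted in (5) has $g_\delta\ge1-n^{-3}$. Therefore

$$(1-n^{-3})\,C(\hat{\mathbf L}_\delta,\hat{\mathbf E}_\delta)\le G(\mathbf L_\delta,\mathbf E_\delta,\delta)\le G(\mathbf 0,\mathbf Y,\delta)\le k/n^2.$$

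As $k\le n^2<n^3-1$, this gives

$$n^2\,C(\hat{\mathbf L}_\delta,\hat{\mathbf E}_\delta)\le k+\frac{k}{n^3-1}<k+1.$$

The left side is an integer, so it is at most $k$. ∎

The convergence that [1] deduces from the theorem also follows without compactness, and with a linear rate.

**Corollary 1.** *Suppose that $\mathbb S_0=\{(\mathbf L_0,\mathbf E_0)\}$. For all sufficiently small $\delta$, we have $\hat{\mathbf L}_\delta=\mathbf L_0$ and $\|\hat{\mathbf E}_\delta-\mathbf E_0\|_F\le\epsilon_\delta$.*

*Proof.* By (7), $(\mathbf L_0,\mathbf E_0)=(\mathbf 0,\mathbf Y)$. In view of (6), it suffices to show that $\hat{\mathbf L}_\delta=\mathbf 0$ for small $\delta$.

Suppose that $\epsilon_\delta<\mu$ and $\hat{\mathbf L}_\delta\neq\mathbf 0$. The pair costs $k/n^2\le1$, which forces $k=n^2$, $\operatorname{rank}(\hat{\mathbf L}_\delta)=1$, and $\hat{\mathbf E}_\delta=\mathbf 0$. So $\mathbf Y$ lies within $\epsilon_\delta$ of a rank one matrix. If this happened for arbitrarily small $\delta$, all $2\times2$ minors of $\mathbf Y$ would vanish. Then $(\mathbf Y,\mathbf 0)$ would be a second element of $\mathbb S_0$, a contradiction. ∎

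**Remark 1.** The condition $\epsilon_\delta<\mu$ loses nothing relative to [1]. Although the statement there does not restrict $\delta$, its proof requires $\epsilon_\delta\le\epsilon_T$, where $v$ is constant on $(0,\epsilon_T]$. For $\mathbf Y\ne\mathbf 0$, erasing an entry of modulus $\mu$ shows that $v(\mu)<k/n^2$. Hence $\epsilon_T<\mu$ by (7).

Nor can the condition be dropped. Take $\mathbf Y=\operatorname{diag}(1,0,\dots,0)$ and choose $\delta$ with $\epsilon_\delta=\mu=1$. Then $\mathbb S_{\epsilon_\delta}=\{(\mathbf 0,\mathbf 0)\}$. If the thresholded pair were zero, the top left entry of (1) would give the contradiction $1\le\alpha_\delta+\beta_\delta<\epsilon_\delta=1$.

**Remark 2.** The minimizer in Theorem 1 always exists. If $\|\mathbf L\|_F\to\infty$ subject to (1), then $\sigma_1(\mathbf L)$ and $\max|e_{i,j}|$ both diverge. The continuous function $G$ then has lower limit at least $1+\lambda$, which exceeds $G(\mathbf 0,\mathbf Y,\delta)$.

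## IV. Convergence for Arbitrary Parameters

Now let $m$, $n$, and $\lambda>0$ be arbitrary. As observed in [1, Remark 4], the function $v$ is non-increasing and takes finitely many values. It therefore equals a constant $v_*$ on some interval $(0,\epsilon_T]$. The following lemma replaces the comparison with $(\mathbf 0,\mathbf Y)$.

**Lemma 1.** *For every $\delta>0$, the infimum of $G(\cdot,\cdot,\delta)$ subject to (1) is at most $v_*$.*

*Proof.* Let $0<\epsilon\le\epsilon_T$ and $(\mathbf A,\mathbf B)\in\mathbb S_\epsilon$. Outside the support of $\mathbf B$, the entries of $\mathbf Y-\mathbf A$ have modulus at most $\epsilon$. Hence

$$G(\mathbf A,\mathbf Y-\mathbf A,\delta)\le v_*+\lambda mn\max_{|x|\le\epsilon}g_\delta(x).$$

Let $\epsilon\to0$ with $\delta$ fixed. ∎

Since we do not assume that the infimum is attained, we allow approximate minimizers.

**Theorem 2.** *Fix $a,b>0$. Let $(\mathbf L_\delta,\mathbf E_\delta)$ be any solution of (1) at which $G(\cdot,\cdot,\delta)$ is within $\delta$ of its infimum subject to (1). Threshold it at levels $(a\delta,b\delta)$ to obtain $(\hat{\mathbf L}_\delta,\hat{\mathbf E}_\delta)$, and put $\epsilon_\delta=(qa+mnb)\delta$. Then $(\hat{\mathbf L}_\delta,\hat{\mathbf E}_\delta)\in\mathbb S_{\epsilon_\delta}$ for all sufficiently small $\delta$.*

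*Proof.* Take $\delta$ so small that $\max(a,b)\,\delta\le\sqrt\delta$ and $(q+mn)\sqrt\delta\le\epsilon_T$. By (6), the thresholded pair has residual at most $\epsilon_\delta\le\epsilon_T$. We must show that its cost $c$ equals $v_*$.

Let $c'$ be the cost obtained by thresholding at the higher levels $(\sqrt\delta,\sqrt\delta)$ instead. By (6), that pair also has residual at most $\epsilon_T$, so $c'\ge v_*$.

The function $\gamma(t)=1-\max\{f(t),f(-t)\}$ is positive and non-decreasing for $t>0$, and tends to $1$ as $t\to\infty$. Put $\kappa=\gamma(\min(a,b))$ and $\theta_\delta=\gamma(1/\sqrt\delta)\ge\kappa$.

Give weight $1$ to each SV of $\mathbf L_\delta$ and weight $\lambda$ to each entry of $\mathbf E_\delta$. By (5), those of modulus above $\sqrt\delta$ have total weight $c'$, and they satisfy $g_\delta\ge\theta_\delta$. The others counted in $c$ have total weight $c-c'$ and satisfy $g_\delta\ge\kappa$. Lemma 1 now gives

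$$v_*+\delta\ge G(\mathbf L_\delta,\mathbf E_\delta,\delta)\ge\theta_\delta c'+\kappa(c-c')\ge\theta_\delta v_*+\kappa(c-v_*),$$

where the last step uses $(\theta_\delta-\kappa)(c'-v_*)\ge0$. Thus

$$0\le c-v_*\le\frac{(1-\theta_\delta)v_*+\delta}{\kappa}\longrightarrow0\qquad(\delta\to0).$$

Since $C$ takes finitely many values, $c=v_*$ for small $\delta$. ∎

The thresholds of Theorem 1 and those of [1, Algorithm 1] are constant multiples of $\delta$, so Theorem 2 covers both. The standing assumption of [1] is needed only to obtain a limit for the pairs themselves. The argument for this last step condenses that of [1, Lemmas 1 and 2].

**Corollary 2.** *If $\mathbb S_{\epsilon_T}$ is bounded and $\mathbb S_0=\{(\mathbf L_0,\mathbf E_0)\}$, then the thresholded pairs of Theorem 2 converge to $(\mathbf L_0,\mathbf E_0)$ as $\delta\to0$.*

*Proof.* For small $\delta$, these pairs have cost $v_*$ and lie in the bounded set $\mathbb S_{\epsilon_T}$. Any limit point as $\delta\to0$ satisfies (1). It costs at most $v_*$, because non-zero minors and entries remain non-zero under small perturbations. Since $v_*\le v(0)$, the only possible limit point is $(\mathbf L_0,\mathbf E_0)$. ∎

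**Remark 3.** Theorem 2 holds even when the identity $v_*=v(0)$, on which the proof in [1] rests, is false. The matrix

$$\mathbf Y=\begin{bmatrix}0&1&1\\1&0&0\\1&0&0\end{bmatrix}$$

is a limit of sums $\mathbf L+\mathbf E$ with $\operatorname{rank}(\mathbf L)\le1$ and $\|\mathbf E\|_0\le1$, but is not itself such a sum [5, Section 1.2.1]. For $\lambda=1/2$, this gives $v_*\le3/2<2=v(0)$.

## V. Conclusion

The theorem of [1] follows from the explicit optimal value (7) and one counting inequality, with no boundedness or uniqueness assumption. For an arbitrary weight, the same conclusion holds for small $\delta$ by a direct comparison with the best approximate decompositions. The guarantee therefore also applies to the weight and thresholds used in the algorithm of [1].
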